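# Collective Inference on Mixing Markov Models: Forgetting and Sampling at Every Population Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $M$ independent paths are drawn from hidden Markov models, and that an observer learns only how many paths output each symbol at each of $T$ times. We study the exact posterior under the classical mixing condition: all probabilities of moving into a given state at a given time agree up to a factor $\kappa$, which may be any constant. For every feasible sequence of counts, we prove that the posterior forgets its past at a geometric rate depending on $\kappa$ alone. We also prove that the Gibbs sampler which updates two paths at one time step has relaxation time $O(MT)$, which is optimal. Neither constant depends on the population size, the horizon, or the numbers of states and symbols. For fixed $\kappa$, we obtain an approximate posterior sampler using $\tilde O(M^{3/2}T)$ local updates, and a fully polynomial randomized approximation scheme for the likelihood. In contrast, finding the most probable paths is NP-hard for every $\kappa>1$.

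## 1 Introduction

Two facts make a hidden Markov model (HMM) convenient. Its posterior can be sampled efficiently, and when the chain mixes, the posterior forgets the distant past [2, 3]. The first fact supports learning and the measurement of uncertainty. The second means that a wrong initial guess does no lasting harm.

Sheldon, Elmohamed and Kozen [1] introduced *collective inference* in order to reconstruct bird migration from counts. Many birds move independently, and the data say how many produced each symbol at each time, without saying which ones. They solved the case in which a symbol identifies its state. With hidden states, such as a bird's heading or condition, they found that the most probable collection of paths is NP-hard to compute. Treating the whole population as one HMM takes time exponential in $M$.

That reduction also ruins the classical forgetting bound, which then guarantees nothing until exponentially many steps have passed. The difficulty is that the counts couple the birds. If one bird is assigned a different symbol, another must compensate. This changes what both are likely to do next, which in turn affects further birds.

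We show that both facts survive under the usual mixing condition for a single chain. The posterior forgets its initial condition in $O(\log M)$ time steps, and it can be sampled approximately in polynomial time. The output map and the feasible observations are arbitrary, the birds need not be identical, and $\kappa$ need not be close to one. The constants do depend on $\kappa$, and those produced by our proof are very large.

Section 2 fixes notation, and section 3 states the results. Section 4 proves the main one, a spectral gap. We first treat a short horizon and a large population, with a constant that does not depend on the horizon, and then join overlapping time windows. Sections 5 and 6 deduce forgetting and the algorithms. Section 7 gives examples that mark the limits of the results.

We close with related work. Collective graphical models [4] generalize the setting of [1], and are usually treated by Gibbs sampling or by large-population approximations [5, 6], including sliding windows [7]. When the birds are identical and symbols identify states, the likelihood is a product of permanents, which can be approximated without any mixing assumption [8]. In multi-target tracking, Oh et al. [9] prove rapid mixing for data association in a single scan, and convergence without a rate for multiple scans. Rebeschini and van Handel [10] obtain dimension-free forgetting for local observations and weak interactions. Karjalainen et al. [11] prove logarithmic forgetting for a different process, the particle filter. Our proof borrows the induction on particle number of Carlen, Carvalho and Loss [12], spectral independence [14], and Knabe's finite-size criterion [15]. Caputo [13] proved the gap for boundedly biased permutations, which is essentially our case $T=1$.

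## 2 Preliminaries

### 2.1 Data Model and Notation

Let $V$ be a finite state set and $\sigma:V\to\Sigma$ an output map, and put $V_\alpha=\sigma^{-1}(\alpha)$. There are $M\ge2$ independent birds. Bird $i$ starts in state $s_i$ at time $0$ and makes its $t$th move with probabilities $p_{i,t}(u,v)$. The paths form the $M\times T$ matrix $\mathbf Y=(y_{it})$. The observer sees the multiset $A_t$ of symbols output at each time $t$, in which $\alpha$ occurs $N_t(\alpha)$ times. Observations are *feasible* if they have positive probability. We write $\mu$ for the posterior law of $\mathbf Y$.

The model is *$\kappa$-mixing* if

$$p_{i,t}(u,v)\le\kappa\,p_{j,t}(u',v)\qquad\text{for all } i,j,t,u,u',v. \tag{1}$$

Every fixed positive transition matrix satisfies (1). So does a Gaussian flight kernel on a bounded region, with $\kappa$ independent of the grid resolution. A kernel truncated at a maximum flight distance, as in the experiment of [1], generally does not. Random emissions shared by all birds can be folded into the state without changing $\kappa$. This covers misreported locations, and also missed detections, for which we add a symbol "not seen".

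Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

### 2.2 Systems of Tokens

We need a class of distributions that is closed under conditioning. A *system* of size $n$ and length $L$ consists of the following data.

- At each time $t=1,\dots,L$ there are $n$ disjoint finite sets, called *tokens*, each with a positive probability measure. Their union is $\mathcal X_t$, and the average of their measures is $\nu_t$. The sets $\mathcal X_0$ and $\mathcal X_{L+1}$ are single points.
- For each bird $i\le n$ and each $t\le L+1$ there is a factor $\psi_{i,t}:\mathcal X_{t-1}\times\mathcal X_t\to[1,\kappa]$.

Under the reference law $\mathsf U$, the tokens are dealt to the birds by an independent uniform bijection at each time. Each bird then draws a point $x_{it}$ from its token. Writing $x_i$ for the path of bird $i$, the law of the system is

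$$\mu=\frac{\Psi\,\mathsf U}{Z},\qquad \Psi=\prod_i\psi_i(x_i),\qquad \psi_i(x_i)=\prod_{t=1}^{L+1}\psi_{i,t}(x_{i,t-1},x_{it}),\qquad Z=E_{\mathsf U}\Psi .$$

To express the posterior in this form, let $m_t(v)=\min_{i,u}p_{i,t}(u,v)$, and discard at time $t$ the states where this vanishes. By (1), $\psi_{i,t}(u,v)=p_{i,t}(u,v)/m_t(v)$ lies in $[1,\kappa]$. Take $u=s_i$ in the first factor, and let the last factor be one. For each occurrence of $\alpha$ in $A_t$, make a token that is a copy of $V_\alpha$ with measure proportional to $m_t$. Ignoring which copy each bird holds recovers the posterior, and

$$\Pr[A_1,\dots,A_T]=Z\prod_{t=1}^T M!\prod_\alpha\frac{m_t(V_\alpha)^{N_t(\alpha)}}{N_t(\alpha)!}. \tag{2}$$

The columns $(x_{it})_i$ of a system form a Markov chain in $t$. We obtain another system if we condition on the paths of some birds, condition on the columns outside an interval, or reverse time.

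### 2.3 A Single Path

We record a standard fact about one-dimensional chains.

**Lemma 1.** *Let $\pi$ have density proportional to $\prod_t\varphi_t(z_{t-1},z_t)$ with respect to a product measure on finite sets, where $1\le\varphi_t\le K$. Then*

$$\operatorname{Var}_\pi F\le C_K\sum_tE_\pi\operatorname{Var}(F\mid z_s,\ s\ne t),$$

*where $C_K$ depends only on $K$.*

*Proof.* Given the sites outside an interval, the sites inside form a Markov chain in either direction. The rows of each transition matrix dominate $1/K$ times a common distribution. So two copies whose boundary values differ at one end can be coupled to disagree at no more than $K$ sites in expectation.

Let $\ell=\lceil2K\rceil+1$. Resample at rate one each interval of $\ell$ consecutive integers, intersected with the index set. A single disagreement is erased at rate $\ell$ and creates others at expected rate at most $2K$. By path coupling, this dynamics has spectral gap at least one [18, Theorems 13.1 and 14.6].

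On each interval, the conditional law is within a factor $K^{\ell+1}$ of a product measure. The Efron–Stein inequality therefore bounds its variance by a constant times the sum of the single-site variances. ∎

## 3 The Multiple Path Posterior

### 3.1 The Product Chain and the Most Probable Paths

The population is a single HMM on $V^M$ with mixing constant $\kappa^M$. The classical theory [2, 3] thus gives a contraction factor $1-\kappa^{-O(M)}$ per step. Condition (1) also does not make the optimization problem of [1] tractable.

**Lemma 2.** *For every rational $\kappa>1$, finding the most probable $\mathbf Y$ is NP-hard for $\kappa$-mixing models. This holds even for identical birds, a homogeneous chain and $T=3$.*

*Proof.* Take an instance of three-dimensional matching with three classes of size $M$ and a set $E$ of triples. Use the states $(e,r)\in E\times\{1,2,3\}$, where $(e,r)$ outputs the $r$th element of $e$. A separate start state moves uniformly to these states. From $(e,r)$, move to $(e',r')$ with probability proportional to $\kappa$ if $e'=e$, and to $1$ otherwise. These rows have equal normalizers, and (1) holds.

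Let $A_t$ be the $t$th class. A feasible $\mathbf Y$ has probability proportional to $\kappa^k$, where $k$ counts the moves that keep their triple. We can achieve $k=2M$ exactly when a perfect matching exists. ∎

### 3.2 The Pair Sampler

The *pair sampler* picks a time $t$ and two birds $i<j$ uniformly. It then redraws their two entries at time $t$ from the conditional law given all other entries. The two birds keep or exchange their symbols, and each draws a new hidden state. One such *update* takes $O(|V|)$ arithmetic operations.

In a system, let $h_{ij}^tF$ be $F$ minus its conditional expectation given all entries except $x_{it}$ and $x_{jt}$. This is an orthogonal projection in $L^2(\mu)$. Define

$$H_t=\sum_{i<j}h^t_{ij},\qquad H=\sum_tH_t,\qquad \mathcal E(F)=\langle F,HF\rangle=\sum_t\sum_{i<j}\|h_{ij}^tF\|^2 .$$

Norms are in $L^2(\mu)$ unless marked otherwise. Updates of the token system project to updates of $\mathbf Y$, so it suffices to work with systems.

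**Theorem 1 (spectral gap).** *For every $\kappa$ there is a constant $C$ such that, in every system of size $n\ge2$ and any length,*

$$\operatorname{Var}_\mu F\le\frac Cn\,\mathcal E(F)\qquad\text{for all }F. \tag{3}$$

*Hence, for every $\kappa$-mixing model and all feasible observations, the pair sampler has spectral gap at least $c/(MT)$.*

The order is optimal. Unless the posterior is a point mass, a function of one entry shows that the gap is at most $2/(MT)$.

**Theorem 2 (forgetting).** *For every $\kappa$ there is $\rho<1$ such that the following hold for every $\kappa$-mixing model and all feasible observations.*

*(a) Under $\mu$, a function of the columns up to $t$ and a function of the columns from $t+k$ onward have correlation at most $\rho^k$ in absolute value.*

*(b) Take any two prior laws for $(s_1,\dots,s_M)$. The resulting posterior laws of columns $t,\dots,T$ are within $\kappa^2M\rho^{t-1}$ in total variation.*

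Taking $t=T$ in (b) gives stability of the exact filter for the joint state of all $M$ birds.

**Theorem 3 (algorithms).** *Fix $\kappa$, and let $0<\delta,\varepsilon<1/2$. Given a $\kappa$-mixing model and feasible observations, one can*

*(a) sample $\mathbf Y$ within total variation $\delta$ of $\mu$, using $O(M^{3/2}T\log^{3/2}(MT/\delta))$ updates;*

*(b) sample the last column within total variation $\delta$, using $O(M^{3/2}\log^{5/2}(M/\delta))$ updates and only the last $O(\log(M/\delta))$ observations;*

*(c) estimate $\Pr[A_1,\dots,A_T]$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in $M$, $T$, $|V|$ and $1/\varepsilon$.*

## 4 The Spectral Gap

Let $\operatorname{gap}(n,L)$ be the largest $\lambda$ such that $\mathcal E\ge\lambda\operatorname{Var}$ in all systems of size $n$ and length $L$. We must prove $\operatorname{gap}(n,L)\ge cn$.

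Given the sets of tokens that birds $i$ and $j$ jointly hold, their paths are independent of all other paths. Updates of this pair preserve those sets. Also, two nonadjacent columns are independent given the others. This yields two commutation rules.

- **(C1)** $h^t_{ij}$ commutes with $E[\,\cdot\mid x_i,x_j]$.
- **(C2)** $h^t_{ij}$ commutes with $h^{t'}_{kl}$ if the pairs are disjoint or if $|t-t'|\ge2$.

### 4.1 Bounded Populations

**Lemma 3.** *For each fixed $n\ge2$, we have $\inf_L\operatorname{gap}(n,L)>0$.*

*Proof.* Lemma 1, with columns as sites and $K=\kappa^n$, reduces the claim to one column. An update dominates $\kappa^{-4}$ times the move that exchanges the two tokens with probability $1/2$ and redraws both points from the token measures.

Updating all pairs in lexicographic order can produce any assignment of tokens, and it redraws every point. So from any start, the law after $\binom n2$ random updates dominates the stationary law times a positive constant depending only on $n$ and $\kappa$. This bounds the gap from below. ∎

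### 4.2 A Fractional Solution

In this subsection and the next, $L$ is fixed and $n\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $\kappa$ and $L$, and are uniform over systems. The constants $c$, $C$ and $\gamma$ do **not** depend on $L$.

We use an entropy-regularized version of the fractional path problem of [1]. Sinkhorn scaling, recalled in the appendix, gives positive numbers $r_i$ and positive functions $r_t$, constant on each token, with the following two properties. First,

$$\pi_i(x)=r_i\,\psi_i(x)\prod_{t=1}^Lr_t(x_t)\,\nu_t(x_t)$$

is a probability measure on paths $x$ for every bird $i$. Second, $\sum_i\pi_i(x_t\in a)=1$ for every token $a$ at every time $t$.

Changing $x_t$ changes $\psi_i$ by a factor of at most $\kappa^2$. Comparing the constraints for two tokens therefore gives $\max r_t\le\kappa^2\min r_t$. Hence each $\pi_i$ satisfies Lemma 1 with $K=\kappa^3$ and product measure $\bigotimes_t\nu_t$.

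Call paths *disjoint* if they share no token. Any bounded number of birds behave almost as independent draws from the $\pi_i$.

**Lemma 4.** *Fix $k$. Uniformly over sets $S$ of $k$ birds and disjoint paths $(z_i)_{i\in S}$,*

$$\mu(x_i=z_i\text{ for all }i\in S)=(1+o(1))\prod_{i\in S}\pi_i(z_i).$$

The proof is in the appendix.

### 4.3 Short Horizons

For $F$ with mean zero and variance one, put

$$g_i=E[F\mid x_i],\qquad G=\sum_ig_i,\qquad q=\sum_i\|g_i\|^2,\qquad R_{ij}=E[F\mid x_i,x_j]-g_i-g_j .$$

We first show that the additive function $G$ relaxes at a rate independent of $L$.

**Lemma 5.** *There is $\gamma=\gamma(\kappa)>0$ such that $\mathcal E(G)\ge\gamma nq$ for all $F$, once $n$ is large in terms of $\kappa$ and $L$.*

*Proof.* Fix $t$, and write $x[z]$ for the path $x$ with its $t$th entry replaced by $z$. Independently draw $x\sim\pi_i$, $y\sim\pi_j$, and two uniform tokens $a,b$ at time $t$. Draw independent points $z,z'$ from $a$ and $w,w'$ from $b$. For all $i,j$, including $i=j$, set

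$$D^t_{ij}=E\big(g_i(x[z])+g_j(y[w])-g_i(x[w'])-g_j(y[z'])\big)^2 .$$

The law of $x[z]$ is within a factor $C$ of $\pi_i$, and likewise for the other three paths.

Let $i\neq j$. On disjoint pairs, Lemma 4 shows that the law of $(x_i,x_j)$ under $\mu$ dominates $c$ times the law of $(x[z],y[w])$. An update dominates $\kappa^{-4}/2$ times the move to $(x[w'],y[z'])$. Since $\|h^t_{ij}G\|^2$ is half the mean squared change of $G$ in an update, it is at least $c$ times the contribution of disjoint pairs to $D^t_{ij}$.

The pair $(x[z],y[w])$ is disjoint exactly when $(x[w'],y[z'])$ is, and each pair consists of independent paths. So, given any one of the four paths, disjointness fails with probability $O(1/n)$. The remaining contribution to $D^t_{ij}$ is therefore $O(1/n)(\|g_i\|^2+\|g_j\|^2)$. Also $D^t_{ii}=O(\|g_i\|^2)$. Thus

$$\mathcal E(G)\ge c\sum_t\sum_{i,j}D^t_{ij}-O(q). \tag{4}$$

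Now average over the partner $j$. Define $\beta_t(a)=\frac1n\sum_jE[g_j(y[z'])\mid a]$. For a path $x$, let $\beta(x)$ be the sum over $t$ of $\beta_t$ at the token containing $x_t$. Put $\hat g_i=g_i-\beta$. Jensen's inequality in the variables $j,y,w,z'$ gives

$$\frac1n\sum_jD^t_{ij}\ \ge\ E\big(\hat g_i(x[z])-\hat g_i(x[w'])\big)^2\ \ge\ c\,E_{\pi_i}\operatorname{Var}(\hat g_i\mid x_s,\ s\ne t).$$

The second inequality holds because $z$ and $w'$ are independent draws from $\nu_t$, and the conditional law of $x_t$ under $\pi_i$ is within a factor $C$ of $\nu_t$. Summing over $t$, and using Lemmas 1 and 4, we find

$$\sum_t\sum_jD^t_{ij}\ge cn\operatorname{Var}_\mu\hat g_i(x_i).$$

Every token is used exactly once, so $\sum_i\beta(x_i)$ is constant. Hence

$$\sum_i\operatorname{Cov}\big(g_i,\beta(x_i)\big)=\operatorname{Cov}\Big(F,\sum_i\beta(x_i)\Big)=0,$$

and so $\sum_i\operatorname{Var}_\mu\hat g_i(x_i)\ge q$. By (4), $\mathcal E(G)\ge cnq-O(q)$. ∎

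Next we control the remainders $R_{ij}$. Let $\Lambda_n\ge1$ be the least number such that

$$\sum_i\operatorname{Var}E[F\mid x_i]\le\Lambda_n\operatorname{Var}F$$

for all $F$, in all systems of length $L$ and size at most $n$. This is a spectral independence constant. Clearly $\Lambda_n\le n$.

**Lemma 6.** *We have $\Lambda_n=O(1)$, and $\sum_{i<j}\|R_{ij}\|^2=o(n)$ uniformly in $F$.*

*Proof.* We begin with the weaker bound

$$\sum_{i<j}\|R_{ij}\|^2=o(n\Lambda_n). \tag{5}$$

Fix $k\ge2$, and reveal the paths of a uniformly random set $S$ of $k$ birds, one at a time. The unrevealed birds always form a system. So each step adds on average at most $\Lambda_n/(n-k)$ to the variance of the conditional mean of $F$. Therefore

$$\operatorname*{avg}_{|S|=k}\ \|E[F\mid x_S]\|^2\le\frac{k\Lambda_n}{n-k}.$$

Let $\pi=\bigotimes_i\pi_i$, and let $\tilde F=F\,d\mu/d\pi$, which is zero off the support of $\mu$. Write $\tilde F=\sum_U\tilde F_U$ for its orthogonal Hoeffding decomposition under $\pi$, indexed by sets $U$ of birds. Then $\tilde F_\emptyset=0$, and

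$$\sum_{U\subseteq S}\tilde F_U=E_\mu[F\mid x_S]\,\frac{d\mu_S}{d\pi_S}, \tag{6}$$

where $\mu_S$ and $\pi_S$ are the marginals on $S$.

By Lemma 4, the density in (6) is at most $2$ for large $n$. Hence $\sum_{U\subseteq S}\|\tilde F_U\|_\pi^2\le2\|E[F\mid x_S]\|^2$. Keep only the terms with $|U|=2$ and average over $S$. For large $n$ this gives

$$\sum_{i<j}\|\tilde F_{ij}\|^2_\pi\le\frac{n(n-1)}{k(k-1)}\cdot\frac{2k\Lambda_n}{n-k}\le\frac{4n\Lambda_n}{k-1}.$$

Since $k$ is arbitrary, the sum is $o(n\Lambda_n)$.

Applying (6) and Lemma 4 with $|S|=1$ and $|S|=2$ shows that, on disjoint pairs,

$$|R_{ij}|\le2|\tilde F_{ij}|+o(1)\,(|g_i|+|g_j|).$$

As $q\le\Lambda_n$, this proves (5).

Now take a system of size $n$. Its own best constant is the top eigenvalue $\Lambda$ of the operator $F\mapsto\sum_iE[F\mid x_i]$ on mean-zero functions. Suppose $\Lambda\ge2$, and let $F$ be a unit eigenfunction. Then $G=\Lambda F$ and $q=\Lambda$.

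The function $h^t_{ij}F=\Lambda^{-1}h^t_{ij}(g_i+g_j)$ depends only on $x_i$ and $x_j$. By (C1),

$$\Lambda^{-1}h^t_{ij}G=h^t_{ij}F=h^t_{ij}E[F\mid x_i,x_j]=h^t_{ij}G+h^t_{ij}R_{ij}.$$

Lemma 5 and (5) now give

$$\frac{\gamma n\Lambda}4\le(1-\Lambda^{-1})^2\,\mathcal E(G)\le L\sum_{i<j}\|R_{ij}\|^2=o(n\Lambda_n).$$

So for large $n$, every system of size $n$ has $\Lambda\le\max(2,\Lambda_n/2)$. It follows that $\Lambda_n\le\max(2,\Lambda_{n-1})$. Thus $\Lambda_n$ is bounded, and (5) gives the second claim. ∎

**Lemma 7.** *For every $L$ there is $n_0(\kappa,L)$ such that $\operatorname{gap}(n,L)\ge\gamma n/5$ for all $n\ge n_0$.*

*Proof.* Let $F$ have mean zero and variance one. If $q\ge1/2$, then (C1), Lemma 5 and Lemma 6 give, for large $n$,

$$\mathcal E(F)\ge\sum_t\sum_{i<j}\|h^t_{ij}(g_i+g_j+R_{ij})\|^2\ge\tfrac12\mathcal E(G)-L\sum_{i<j}\|R_{ij}\|^2\ge\frac{\gamma n}5 .$$

If $q<1/2$, condition on the path of bird $i$ and apply the gap for the other $n-1$ birds. Each pair avoids $n-2$ choices of $i$, so summing over $i$ gives

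$$(n-2)\,\mathcal E(F)\ge\operatorname{gap}(n-1,L)\sum_iE\operatorname{Var}(F\mid x_i)\ge\big(n-\tfrac12\big)\operatorname{gap}(n-1,L).$$

Write $\omega_n=\operatorname{gap}(n,L)/n$. The two cases show that, for all large $n$,

$$\omega_n\ge\min\Big\{\frac\gamma5,\ \Big(1+\frac1{2n}\Big)\omega_{n-1}\Big\}.$$

Every $\omega_n$ is positive by Lemma 3, and the product $\prod_n(1+\frac1{2n})$ diverges. Hence $\omega_n\ge\gamma/5$ eventually. ∎

### 4.4 Long Horizons

The threshold in Lemma 7 depends on $L$, but the rate does not. This lets us choose a single window length for all horizons, following Knabe [15].

*Proof of Theorem 1.* Let $L=\lceil40/\gamma\rceil$. By Lemma 3, we may assume that $n\ge n_0(\kappa,L')$ for all $L'\le L$.

Consider a system of any length $T$. Let $J$ range over all intervals of $L$ consecutive integers that meet $[1,T]$, and put $H_J=\sum_{t\in J\cap[1,T]}H_t$. Conditioning on the columns outside $J$ and applying Lemma 7 shows that $H_J$ has no eigenvalue in $(0,\gamma n/5)$. Therefore

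$$\sum_JH_J^2\ \succeq\ \frac{\gamma n}5\sum_JH_J=\frac{\gamma n}5\,LH .$$

Two times $t,t'$ lie together in $(L-|t-t'|)_+$ of the intervals. Hence

$$LH^2-\sum_JH_J^2=\sum_{t<t'}\min(L,t'-t)\,(H_tH_{t'}+H_{t'}H_t).$$

Expand the right side into projections. Products of commuting projections are positive semidefinite. By (C2), the only other terms have the form $hh'+h'h$, where $h$ and $h'$ belong to adjacent times and overlapping pairs.

Each such term has coefficient one. It is at least $-h-h'$, because $(h+h')^2\succeq0$. Each projection occurs in at most $4n$ such terms, so the right side is at least $-4nH$. We conclude that

$$H^2\succeq n\Big(\frac\gamma5-\frac4L\Big)H\succeq\frac{\gamma n}{10}H .$$

The kernel of $H$ consists of the constants, by Lemma 3. This proves (3). The transition matrix of the pair sampler is $I-H/\big(T\binom n2\big)$, which gives the stated gap. ∎

## 5 Forgetting

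Theorem 1 concerns the steps of a sampler, while forgetting concerns the time steps of the model. We connect them by applying (3) twice.

*Proof of Theorem 2.* We prove (a) for every system of size $n\geq2$. Let $F$ be a function of column $t$. Let $G(\xi)$ be its conditional mean given that column $t+1$ equals $\xi$.

Fix $\xi$, and let $\mu_\xi$ be the conditional law of columns $1,\dots,t$. This is the law of a system. For each pair $i<j$, choose a column $\xi^{ij}$ that is reachable from $\xi$ by updating that pair and maximizes the absolute value of

$$\Delta_{ij}=G(\xi^{ij})-G(\xi).$$

The density $u_{ij}=d\mu_{\xi^{ij}}/d\mu_\xi$ depends only on $x_{it}$ and $x_{jt}$, and lies in $[0,\kappa^4]$. Moreover $\Delta_{ij}=\operatorname{Cov}_{\mu_\xi}(F,u_{ij})$.

Put $U=\sum_{i<j}\Delta_{ij}u_{ij}$. Each pair meets fewer than $2n$ pairs, so (3) for $\mu_\xi$ gives

$$\operatorname{Var}_{\mu_\xi}U\le\frac Cn\sum_{k<l}\Big(\kappa^4\sum_{\{i,j\}\cap\{k,l\}\ne\emptyset}|\Delta_{ij}|\Big)^2\le Cn\sum_{i<j}\Delta_{ij}^2 .$$

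Since $\sum\Delta_{ij}^2=\operatorname{Cov}_{\mu_\xi}(F,U)$, the Cauchy–Schwarz inequality yields

$$\sum_{i<j}\Delta_{ij}^2\le Cn\operatorname{Var}_{\mu_\xi}F .$$

Now apply (3) to $G$ under $\mu$. Only updates at time $t+1$ affect $G$, so

$$\operatorname{Var}G\le\frac Cn\,E\sum_{i<j}\Delta_{ij}^2\le C_1\,E\operatorname{Var}_{\mu_\xi}F=C_1(\operatorname{Var}F-\operatorname{Var}G),$$

where $C_1$ depends only on $\kappa$. Thus $\operatorname{Var}G\le\rho^2\operatorname{Var}F$, with $\rho^2=C_1/(1+C_1)$. The columns form a Markov chain, so iteration proves (a).

For (b), consider two systems that differ only in the first factor of one bird. The density $u$ of one law with respect to the other depends only on column $1$, and is at most $\kappa^2$. By (a), the laws of columns $t,\dots,T$ differ in total variation by at most

$$\|E[u\mid\text{column }t]-1\|\le\kappa^2\rho^{t-1}.$$

Changing the birds one at a time gives the bound $\kappa^2n\rho^{t-1}$ for arbitrary changes of the first factors. This covers any two vectors of starting states. Under a general prior, the posterior is a mixture of such laws, so the same bound holds. ∎

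## 6 Algorithms

*Proof of Theorem 3.* We first sample a system of size $n$ and length $L$ by annealing, in the manner of [19]. Let $\mu_\theta\propto\Psi^\theta\mathsf U$, with normalizer $Z(\theta)$. For $-1\le\theta\le2$, after rescaling the factors, this is a system with constant $\kappa^2$. An update changes $\log\Psi$ by at most $4\log\kappa$, so (3) gives

$$(\log Z)''(\theta)=\operatorname{Var}_{\mu_\theta}\log\Psi\le CnL .$$

With $m=\lceil\sqrt{nL}\rceil$ and $\eta=1/m$, it follows that

$$\frac{Z(\theta-\eta)\,Z(\theta+\eta)}{Z(\theta)^2}\le C\qquad(0\le\theta\le1). \tag{7}$$

The left side equals the second moment of $d\mu_\theta/d\mu_{\theta+\eta}$ under $\mu_{\theta+\eta}$. The pair sampler is positive semidefinite and has gap at least $c/(nL)$. So $O(nL\log(m/\delta))$ updates for $\mu_{\theta+\eta}$ carry $\mu_\theta$ to within $\delta/m$ of $\mu_{\theta+\eta}$. Starting from $\mu_0=\mathsf U$ and adding the errors, we sample $\mu_1$ within $\delta$ using

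$$O\big((nL)^{3/2}\log(nL/\delta)\big)\ \text{updates}. \tag{8}$$

For (a), take $\ell=\lceil C\log(MT/\delta)\rceil$. Suppose the first $t$ columns have been drawn. Sample the system on the next $2\ell$ columns to accuracy $\delta/(2T)$, with its last factors replaced by one, and keep the first $\ell$ columns. If the window reaches $T$, stop it there and keep all of it.

The true conditional law of the window is a mixture of systems that differ from this one only in their last factors. By the time reversal of the bound in section 5, this changes the law of the retained columns by at most $\kappa^2M\rho^\ell\le\delta/(2T)$. There are at most $\lceil T/\ell\rceil$ windows, each of length at most $\min(2\ell,T)$. Hence (8) gives (a).

For (b), take $\ell=\lceil C\log(M/\delta)\rceil$. If $T\le\ell$, use (8) directly. Otherwise, start the birds in arbitrary states at time $T-\ell$ and sample the last $\ell$ columns. The true law is a mixture over the states at time $T-\ell$, so Theorem 2(b) and (8) give the claim.

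For (c), equation (2) reduces the task to estimating $Z(1)$. Since $Z(0)=1$, this is the product of the $m$ ratios

$$Z(\theta+\eta)/Z(\theta)=E_{\mu_\theta}\Psi^\eta,\qquad\theta=0,\eta,\dots,1-\eta .$$

By (7), each variable $\Psi^\eta$ has relative variance at most $C$. Estimate each ratio from $O(m/\varepsilon^2)$ independent samples. With exact samples, Chebyshev's inequality puts the product within a factor $1\pm\varepsilon$ with probability at least $7/8$. By (8), we can generate all the samples in polynomial time with total variation errors summing to at most $1/8$. ∎

## 7 Examples

Let the birds move on $V=\{0,1\}$, each switching state with probability $1/3$. This model is $2$-mixing.

*A forgetting time of order $\log M$ is necessary.* Let $\sigma$ be constant, and start all birds at $0$ or all at $1$. At time $t$, the expected numbers of birds in state $1$ differ by $3^{-t}M$. The standard deviations are at most $\sqrt M/2$. So the two laws remain almost singular while $3^t=o(\sqrt M)$.

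*The form of the observations matters.* Suppose the observer learns only whether all birds are in the same state, and the answer is always yes. The conditioned population then switches with probability $1/(1+2^M)$ per step. Mixing of the individual chains therefore does not give uniform forgetting for arbitrary aggregate observations.

*The algorithms need a restriction on the chain.* In Lemma 2, let $\kappa=2|V|^{3M}$, a number with polynomially many bits. If a perfect matching exists, a posterior sample encodes one with probability at least $2/3$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time sampler covers all positive transition matrices.

## References

[1] D. Sheldon, M. A. S. Elmohamed, and D. Kozen. Collective inference on Markov models for modeling bird migration. In *NIPS*, 2007.

[2] R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.*, 33, 1997.

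[3] P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 37, 2001.

[4] D. Sheldon and T. G. Dietterich. Collective graphical models. In *NIPS*, 2011.

[5] L.-P. Liu, D. Sheldon, and T. G. Dietterich. Gaussian approximation of collective graphical models. In *ICML*, 2014.

[6] R. Singh, I. Haasler, Q. Zhang, J. Karlsson, and Y. Chen. Inference with aggregate data: An optimal transport approach. arXiv:2003.13933, 2020.

[7] R. Singh, I. Haasler, Q. Zhang, J. Karlsson, and Y. Chen. Incremental inference of collective graphical models. arXiv:2006.15035, 2020.

[8] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 51, 2004.

[9] S. Oh, S. Russell, and S. Sastry. Markov chain Monte Carlo data association for multi-target tracking. *IEEE Trans. Automatic Control*, 54, 2009.

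[10] P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.*, 25, 2015.

[11] J. Karjalainen, A. Lee, S. S. Singh, and M. Vihola. On the forgetting of particle filters. arXiv:2309.08517, 2023.

[12] E. A. Carlen, M. C. Carvalho, and M. Loss. Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Math.*, 191, 2003.

[13] P. Caputo. On the spectral gap of the Kac walk and other binary collision processes. *ALEA*, 4, 2008.

[14] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*, 2020.

[15] S. Knabe. Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. *J. Stat. Phys.*, 52, 1988.

[16] A. Barvinok and A. Samorodnitsky. Computing the partition function for perfect matchings in a hypergraph. *Combin. Probab. Comput.*, 20, 2011.

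[17] J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A*, 77, 1997.

[18] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. AMS, second edition, 2017.

[19] D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *J. ACM*, 56, 2009.

## A Comparing the Posterior with the Fractional Solution

Here we prove Lemma 4. Steps 1 and 2 below are close to the polynomial-factor estimates of Barvinok and Samorodnitsky [16], and Step 2 uses Radhakrishnan's random ordering [17].

An *array* of side $n$ is a function $W$ on $[n]^{L+1}$. Its indices are *edges*, and the possible values of each coordinate are *vertices*. The vertices of the first coordinate are birds, and the others are tokens. A *matching* is a set of $n$ edges that covers every vertex once.

For positive $W$, let $Z(W)$ be the average over matchings of $\prod_eW(e)$. Let $W-e$ be the array obtained by deleting the vertices of $e$. For any vertex $v$,

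$$Z(W)=\operatorname*{avg}_{e\ni v}W(e)\,Z(W-e). \tag{9}$$

The *slice average* at $v$ is $\operatorname{avg}_{e\ni v}W(e)$. An array is *balanced* if all its slice averages equal one. A *scaling* of $W$ multiplies each $W(e)$ by $\prod_{v\in e}r(v)$, for positive numbers $r(v)$. Define

$$\Phi(W)=\max_{X\ge0\text{ balanced}}\ n\operatorname{avg}\big(X\log(W/X)\big).$$

The maximizer is positive, because entropy has infinite slope at zero. By Lagrange multipliers it is a scaling of $W$. This is Sinkhorn scaling. The factors in section 4.2 come from scaling the array whose entry $(i,a_1,\dots,a_L)$ is the mean of $\psi_i$ over points drawn from the tokens $a_1,\dots,a_L$.

If the entries of $W$ lie in $[1/B,B]$, the scaling factors within one coordinate have ratios at most $B^2$. So the balanced scaling has entries bounded above and below in terms of $B$ and $L$. Any scaling adds $\sum_v\log r(v)$ to both $\log Z$ and $\Phi$. A balanced array has $\Phi=0$.

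**Lemma 8.** *Fix $B$ and $L$. Suppose $W$ has entries in $[1/B,B]$ and slice averages within $B/n$ of one. Then $Z(W-e)=(1+o(1))Z(W)$, uniformly in $W$ and $e$.*

*Proof.* Implied constants depend only on $B$ and $L$.

**Step 1: $\log Z(W)\ge-O(\log n)$.** Write the slice averages as $1+d(v)$ and the overall average as $1+\bar d$. The array

$$X(e)=W(e)-\sum_{v\in e}d(v)+L\bar d$$

is balanced and differs from $W$ by $O(1/n)$. For large $n$ it is positive, and $X\log(W/X)=W-X+O(n^{-2})$. Hence

$$\Phi(W)\ge n\bar d-O(1/n). \tag{10}$$

For bounded $n$, the choice $X\equiv1$ gives (10) as well.

We claim that every array $W'$ with entries in $[1/B,B]$ satisfies

$$\log Z(W')\ge\Phi(W')-C'\sum_{k\le n}\frac1k,$$

for a constant $C'=C'(B,L)$. The case $n=1$ is clear. For the induction step, let $W^*$ be the balanced scaling of $W'$.

For each edge $e$, the slice averages of $W^*-e$ are $1+O(1/n)$. By inclusion–exclusion, its entries sum to

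$$n^{L+1}-(L+1)n^L+O(n^{L-1})=(n-1)^{L+1}+O(n^{L-1}).$$

Its overall average is therefore $1+O(n^{-2})$, and (10) gives $\Phi(W^*-e)\ge-C'/n$ for a suitable $C'$.

The array $W^*-e$ is a scaling of $W'-e$, so the induction hypothesis applies to it. By (9), $Z(W^*)\ge\min_eZ(W^*-e)$. As $\Phi(W^*)=0$, the claim follows for $W^*$, and hence for $W'$. The claim and (10) together complete Step 1.

**Step 2: most edges.** We show that

$$\operatorname*{avg}_f\Big|\frac{Z(W-f)}{Z(W)}-1\Big|=o(1). \tag{11}$$

Let $P$ be the law on matchings proportional to $\prod_eW(e)$, and let $P_0$ be the uniform law. Put

$$X(f)=n^LP(f\text{ is in the matching})=W(f)\,Z(W-f)/Z(W).$$

The array $X$ is balanced. Changing one vertex of $f$ changes $Z(W-f)$ by a factor of at most $B^2$, since it relabels one edge of each matching. By (9), all the numbers $Z(W-f)$ are within a constant factor of $Z(W)$. In particular, $X$ is bounded.

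Reveal the edges $e_i$ of the birds in a uniformly random order. Suppose that bird $i$ is next and that $k$ birds remain, including $i$. Under $P_0$, its edge is uniform over the $k^L$ combinations of unused tokens. Let $\bar X$ be the average of $X(i,\cdot)$ over these combinations. By the Gibbs variational inequality, this step contributes at least $E\log X(e_i)-E\log\bar X$ to the relative entropy $\mathrm{KL}(P\|P_0)$.

To bound $\bar X$, fix the whole matching, together with $i$ and $k$. The other $k-1$ remaining birds form a uniform subset. A uniform combination of unused tokens has distinct owners, all different from $i$, with probability $1-O(1/k)$. On that event, the owners form a uniform tuple of distinct birds other than $i$.

The combination is therefore within $O(1/k)$ in total variation of the uniform law on $[n]^L$. Since $X$ is bounded and balanced, $E\bar X\le1+O(1/k)$. Jensen's inequality and summation over $k$ give

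$$\mathrm{KL}(P\|P_0)\ge n\operatorname{avg}(X\log X)-O(\log n).$$

On the other hand, $\mathrm{KL}(P\|P_0)=n\operatorname{avg}(X\log W)-\log Z(W)$. By Step 1,

$$\operatorname{avg}\big(X\log(X/W)\big)\le O\Big(\frac{\log n}n\Big).$$

We have $\operatorname{avg}X=1$ and $\operatorname{avg}W=1+O(1/n)$. Pinsker's inequality now gives $\operatorname{avg}|X-W|=o(1)$, which implies (11).

**Step 3: every edge.** Fix $e$ and one of its vertices $v$. Let $e'$ be obtained by replacing $v$ with another vertex $v'$ of the same coordinate. Apply (9) to $W-e'$ at the vertex $v$:

$$Z(W-e')=\operatorname*{avg}_\tau\,W(v,\tau)\,Z\big((W-e)-(v',\tau)\big).$$

Here $\tau$ ranges over the choices of the other $L$ coordinates that avoid $e$.

We have $\operatorname{avg}_\tau W(v,\tau)=1+O(1/n)$. The array $W-e$ satisfies the hypotheses of the lemma with a larger $B$, so (11) applies to it. Hence, for every $e$,

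$$\operatorname*{avg}_{v'}|Z(W-e')-Z(W-e)|=o(Z(W)).$$

Replace the $L+1$ vertices of $e$, one after another, by independent uniform vertices. The result is a uniform edge $f$, and $E|Z(W-f)-Z(W-e)|=o(Z(W))$. Combining this with (11) proves the lemma. ∎

*Proof of Lemma 4.* Let

$$W(i,a_1,\dots,a_L)=n^L\,\pi_i(x_t\in a_t\text{ for all }t).$$

This array is balanced, with entries bounded above and below in terms of $\kappa$ and $L$. Scaling does not change $\mu$, because each bird and each token is used once. If $e_1,\dots,e_k$ are the edges of the given disjoint paths, then

$$\mu(x_i=z_i\text{ for all }i\in S)=\prod_{i\in S}\pi_i(z_i)\cdot\Big(\frac{n^k}{n(n-1)\cdots(n-k+1)}\Big)^L\cdot\frac{Z(W-e_1-\dots-e_k)}{Z(W)} .$$

Deleting a bounded number of edges changes slice averages by $O(1/n)$. So $k$ applications of Lemma 8 show that the last factor is $1+o(1)$. The middle factor is also $1+o(1)$. ∎
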